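# Oracles That Make Consistent Learners Total

Claude

*Autonomous unpublished manuscript*

## Abstract

A consistent learner may be undefined on data from outside its class, and requiring it to be total reduces its power. Jain and Stephan proved this for partial identification of recursive functions. They asked whether the separation persists when the total learner has any non-high oracle (arbitrary texts) or any hyperimmune-free oracle (canonical texts). Both answers are negative, and we investigate how far the separation extends.

For partial identification from arbitrary texts, and for learning in the limit from either kind of text, an oracle $A$ makes all recursive consistent learners total iff $A$ is high or has PA degree. It makes all $A$-recursive consistent learners total iff it is high, or is generalised low and has PA degree. In particular, the classical separation of $\mathbf{Cons}$ from $\mathbf{RCons}$ fails relative to some low oracles.

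For partial identification from canonical texts, $A$ makes all $A$-recursive consistent learners total iff it has hyperimmune degree. Much less is needed for recursive learners. We construct an oracle of minimal, hyperimmune-free degree which makes all of them total and computes no diagonally nonrecursive function. No recursively traceable oracle and no hyperimmune-free Martin-Löf random oracle does this.

## 1 Introduction

In inductive inference, a learner reads the graph of a recursive function and answers each finite portion with a program. In Gold's model [2], called $\mathbf{Ex}$-learning, these programs must converge to a correct one. In the partial identification of Osherson, Stob and Weinstein [13], exactly one program must recur infinitely often, and it must be correct. A conjecture is consistent if it reproduces the data on which it was made. Consistency can be demanded in three ways.

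- Under $\mathbf{Cons}$, nothing is required on data from outside the class.
- Under $\mathbf{RCons}$, the learner must answer on such data, but may be inconsistent.
- Under $\mathbf{TCons}$, it must answer consistently on all data.

Wiehagen and Zeugmann [15] separated these requirements for learning in the limit. Jain and Stephan [4] introduced the corresponding criteria $\mathbf{ConsPart}$, $\mathbf{RConsPart}$ and $\mathbf{TConsPart}$ for partial identification, with data in canonical order (*can*) or arbitrary order (*arb*). They showed that the oracles which permit learning all recursive functions are those of hyperimmune degree in the first case and the high ones in the second.

Several of their separations hold against every oracle outside these omniscient classes. For the separation
$$\mathbf{Ex}_1\cap\mathbf{Cons}^{arb}\not\subseteq\mathbf{RConsPart}^{can}$$
of [4, Theorem 19], they left two questions open. Is $\mathbf{Cons}^{arb}\not\subseteq\mathbf{RConsPart}^{can}[A]$ for every hyperimmune-free $A$? Is $\mathbf{Cons}^{arb}\not\subseteq\mathbf{RConsPart}^{arb}[A]$ for every non-high $A$?

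Say that $A$ *makes a learner total* if the class learnt also has a total $A$-recursive learner under the same criterion. A short argument shows that PA oracles make all recursive consistent learners total, which answers both questions negatively. Most of this paper concerns where the boundary actually lies. The table lists the oracles which make all consistent learners total.

| Criterion | Recursive learners | $A$-recursive learners |
|---|---|---|
| Partial, arbitrary text; in the limit, either text | exactly the high and the PA oracles | exactly the high and the generalised low PA oracles |
| Partial, canonical text | strictly more than the oracles of hyperimmune or PA degree | exactly the oracles of hyperimmune degree |

Section 2 fixes notation. Section 3 proves the upper left entry (Theorem 5), and Section 4 proves the right column (Theorems 6 and 7).

Section 5 treats the lower left entry. Theorem 9 characterises the oracles which make recursive learners total while preserving the recurring index. Theorem 10 constructs such an oracle which is hyperimmune-free, has minimal degree and computes no diagonally nonrecursive function. Theorem 12 shows that the separation of Jain and Stephan does hold against all recursively traceable oracles and all hyperimmune-free random oracles. For this entry we have no exact characterisation when the index need not be preserved.

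Gao and Stephan [1] continued the study of consistent partial learning, in particular of learners which are consistent almost always. To our knowledge the two questions above have remained open. The dichotomy "high or PA" goes back to Jockusch [5]. The closest precedent for Section 5 is the work of Kjos-Hanssen, Stephan and Terwijn [9], who showed that some hyperimmune-free oracles, but not all, cover the recursive sets by predictions made infinitely often. A cover may contain arbitrarily bad predictors, whereas every conjecture of a consistent learner must be right on valid data. Our construction therefore needs trees with undecidable dead ends.

## 2 Preliminaries

For recursion theory and randomness we refer to Nies [12]. Let $\varphi$ be a standard acceptable numbering, $\Phi_e(x)$ the running time of $\varphi_e(x)$, $W_e$ the domain of $\varphi_e$, and $K$ the halting problem. Finite objects are identified with their codes.

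An oracle $A$ is *high* iff some $A$-recursive function dominates all recursive functions [10]. It is *hyperimmune-free* if every $A$-recursive function has a recursive upper bound, and has *hyperimmune degree* otherwise. It is *generalised low* if $A'\le_T A\oplus K$. It is *recursively traceable* if for every function $g\le_T A$ there are finite sets $F_n$, with canonical indices recursive in $n$, such that $|F_n|\le n+1$ and $g(n)\in F_n$.

An oracle has *PA degree* if it computes a total $\{0,1\}$-valued extension of every $\{0,1\}$-valued partial recursive function. A total function $g$ is *diagonally nonrecursive* (DNR) if $g(x)\ne\varphi_x(x)$ whenever the latter is defined. An oracle has PA degree iff it computes a DNR function with finite range [6]. There are low PA oracles and hyperimmune-free PA oracles [7].

A *text* for $f$ lists its graph, possibly with repetitions and pauses. A *sequence* is a finite initial segment of a text, $\mathrm{content}(\sigma)$ is the set of pairs in $\sigma$, and $\diamond$ denotes concatenation. The *canonical* text is $(0,f(0)),(1,f(1)),\ldots$. Its initial segments are identified with the strings $f[n]=f(0)\ldots f(n-1)$.

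A learner is a partial recursive map from sequences to indices or the symbol "?". An $A$-recursive learner may also be partial, unless it is called total. Conjectured programs never have access to the oracle.

**Definition 1** [2, 13] On a text for $f$, a learner **Ex**-*identifies* $f$ if its conjectures converge to an index of $f$. It **Part**-*identifies* $f$ if it outputs one index of $f$ infinitely often and every other index finitely often. $\mathbf{Ex}_1$ denotes **Ex**-learning with at most one mind change.

**Definition 2** (see [4]) A learner $M$ is *consistent on* $\sigma$ if $M(\sigma)$ is an index with $\mathrm{content}(\sigma)\subseteq\varphi_{M(\sigma)}$. A class of recursive functions is in $\mathbf{Cons}^{arb}$ (in $\mathbf{ConsPart}^{arb}$) if some learner **Ex**-identifies (**Part**-identifies) each member on all its texts and is consistent on all initial segments of these texts. The prefix **R** requires the learner to be total. The superscript *can* restricts attention to canonical texts, and $[A]$ gives the learner the oracle $A$.

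We use two results of Jain and Stephan. The class of all recursive functions is in $\mathbf{RCons}^{arb}[A]$ if $A$ is high [4, Theorem 8 and Corollary 9]. It is in $\mathbf{RConsPart}^{can}[A]$ if $A$ has hyperimmune degree [4, Theorem 6].

Let $z(\sigma)$ be an index of the function extending $\mathrm{content}(\sigma)$ by zeros, chosen effectively and depending only on that function. Let $z'(\sigma)$ be a padded version of $z(\sigma)$ which differs on sequences of different lengths.

A function is *truncated* if it equals $\sigma0^\infty$ for a nonempty string $\sigma$ of positive numbers. Each of our witness classes consists of truncated functions and of positive functions $f$ for which an index can be computed from $f(0)$. As in [4, Theorem 18], such a class is in $\mathbf{Ex}_1$: conjecture that index, and switch to $z$ once a complete initial segment ending in $0$ has appeared.

A sequence is *live* if it contains a pair with argument $0$ and all its values are positive. Our consistent learners for witness classes output $z(\sigma)$ whenever $\sigma$ is not live. This ensures convergence on truncated functions, so we describe these learners only on live sequences.

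## 3 Making Recursive Learners Total

The first lemma replaces locking sequences for partial learners. It isolates an idea from the proof of [4, Theorem 8].

**Lemma 3** *Suppose that $M$, with any oracle, **Part**-identifies $f$ on all texts. Then there are a number $c$ and a sequence $\tau$ from $f$, beginning with $(0,f(0))$, such that for every $x$ at least one of*
$$M(\tau\diamond(x,f(x))),\qquad M(\tau\diamond(x,f(x))\diamond(c,f(c)))$$
*is an index of $f$ which is at most $c$.*

**Proof.** Suppose not. Start with $\tau_0=(0,f(0))$ and put $\tau_{c+1}=\tau_c\diamond(x,f(x))\diamond(c,f(c))$, where $x$ witnesses the failure for $c$ and $\tau_c$. This defines a text for $f$ on which no index $d$ of $f$ is output after $\tau_d$, a contradiction. $\square$

The second lemma adapts the arguments of Jockusch [5] and of Kjos-Hanssen, Merkle and Stephan [8].

**Lemma 4** *Let $g_0,g_1,\ldots$ be uniformly $A$-recursive total functions, each with finite range. Suppose that every recursive function differs from some $g_w$ at almost all arguments. Then $A$ is high or has PA degree.*

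**Proof.** Suppose neither holds. Each $g_w$ satisfies $g_w(x)=\varphi_x(x)$ infinitely often, since otherwise a finite variant of it would be DNR with finite range. Let $t(n)$ be the least $s$ such that for each $w\le n$ there is an $x$ with $n\le x\le s$, $\Phi_x(x)\le s$ and $g_w(x)=\varphi_x(x)$.

The function $t$ is total and $A$-recursive. Hence some increasing recursive $b$ satisfies $b(n)\ge t(n)$ infinitely often. Put $h(x)=\varphi_x(x)$ if $\Phi_x(x)\le b(x)$, and $h(x)=0$ otherwise. Whenever $b(n)\ge t(n)$, each $g_w$ with $w\le n$ agrees with $h$ at some $x\ge n$. So the recursive function $h$ agrees infinitely often with every $g_w$, a contradiction. $\square$

**Theorem 5** **(a)** *If $A$ is high or has PA degree, then $\mathbf{Cons}\subseteq\mathbf{RCons}[A]$ and $\mathbf{ConsPart}\subseteq\mathbf{RConsPart}[A]$, for each of the two kinds of text.*

**(b)** *There is a class $\mathcal C\in\mathbf{Ex}_1\cap\mathbf{Cons}^{arb}$ which, for every other oracle $A$, lies in neither $\mathbf{RConsPart}^{arb}[A]$ nor $\mathbf{RCons}^{can}[A]$.*

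**Proof.** (a) High oracles are omniscient, so let $A$ have PA degree. Given a learner $N$ for a class, put
$$U_N=\{(\sigma,d):N(\sigma)\downarrow=d\},\qquad V_N=\{(\sigma,d):N(\sigma)\downarrow\ne d\}.$$
Choose $Z\le_T A$ containing $U_N$ and disjoint from $V_N$. Let $M(\sigma)$ be the least $d\le|\sigma|$ with $(\sigma,d)\in Z$, or $z'(\sigma)$ if there is none.

On data from the class, $M(\sigma)=N(\sigma)$ if $N(\sigma)\le|\sigma|$, and $M(\sigma)=z'(\sigma)$ otherwise. Thus $M$ is total, is consistent on the class, has the same recurring indices as $N$, and converges whenever $N$ does.

(b) Let $f_e(0)=e+1$ and $f_e(x)=\varphi_e(x)+1$ for $x>0$. For each total $\varphi_e$, put into $\mathcal C$ the function $f_e$ and all truncated $f$ with $f(0)=e+1$. On a live sequence containing $(0,e+1)$, a consistent learner compares the data with $f_e$. It outputs a fixed index of $f_e$ if they agree, and uses $z$ otherwise. So $\mathcal C\in\mathbf{Cons}^{arb}$.

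Suppose that $M$ witnesses $\mathcal C\in\mathbf{RConsPart}^{arb}[A]$. Consider $w=(\tau,c,v)$ such that $\tau\diamond(c,v)$ is a sequence. For $x$ larger than all arguments of this sequence, look for the least $y\in\{1,\ldots,c+2\}$ such that neither
$$M(\tau\diamond(x,y))\quad\text{nor}\quad M(\tau\diamond(x,y)\diamond(c,v))$$
is a number at most $c$. If it exists, put $g_w(x)=y-1$. In all other cases put $g_w(x)=0$.

Given a total $\varphi_e$, take $c,\tau$ from Lemma 3 for $f_e$, and let $v=f_e(c)$. All the sequences tested come from truncated members of $\mathcal C$. By consistency, every rejected $y$ equals $\varphi_d(x)$ for some $d\le c$. So at most $c+1$ values are rejected and the search succeeds. By Lemma 3, the value found is not $f_e(x)$. Hence $g_w(x)\ne\varphi_e(x)$ for almost all $x$, and Lemma 4 applies.

Now suppose that $M$ witnesses $\mathcal C\in\mathbf{RCons}^{can}[A]$. Extend each nonempty string $\sigma$ to a function $p_\sigma$ by setting, for $x\ge|\sigma|$,
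$$p_\sigma(x)=\begin{cases}1,&\text{if }M(p_\sigma[x]\,1)=M(\sigma);\\2,&\text{otherwise.}\end{cases}$$
Let $g_\sigma(x)$ be $1$ if $p_\sigma(x)=1$, and $0$ otherwise.

Given a recursive $h$, let $\varphi_e=\min(h,1)$. Choose a nonempty prefix $\sigma$ of $f_e$ at which $M$ has converged, and let $x\ge|\sigma|$. If $f_e(x)=1$, then $M(f_e[x]\,1)=M(\sigma)$. If $f_e(x)=2$, consistency on the truncated functions rules out this equality. By induction $p_\sigma=f_e$. So $g_\sigma(x)\ne h(x)$ for all $x>0$, and Lemma 4 applies again. $\square$

Applying part (a) to a hyperimmune-free PA oracle and to a low PA oracle answers the two questions of [4].

## 4 Learners with the Same Oracle

We now let the partial learner use the oracle as well. The proof of Theorem 5(a) does not relativise, because no oracle has PA degree relative to itself. Nevertheless, some non-high oracles do make their own learners total. The idea is to conjecture programs which become total if a claim about the partial learner turns out to be false.

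**Theorem 6** **(a)** *If $A$ is high, or is generalised low and has PA degree, then $\mathbf{Cons}^{can}[A]=\mathbf{RCons}^{can}[A]$, $\mathbf{Cons}^{arb}[A]=\mathbf{RCons}^{arb}[A]$ and $\mathbf{ConsPart}^{arb}[A]=\mathbf{RConsPart}^{arb}[A]$.*

**(b)** *For every other $A$, some class in $\mathbf{Ex}_1\cap\mathbf{Cons}^{arb}[A]$ lies in neither $\mathbf{RConsPart}^{arb}[A]$ nor $\mathbf{RCons}^{can}[A]$. Hence all three equalities fail.*

**Proof.** (a) The high case follows from omniscience. Let $A$ be generalised low and of PA degree. Let $N$ be a $\mathbf{Cons}^{can}[A]$-learner or a $\mathbf{ConsPart}^{arb}[A]$-learner for a nonempty class $\mathcal D$. We construct an $\mathbf{RCons}[A]$-learner for $\mathcal D$ on the same kind of text, which gives all three equalities. In the canonical case only canonical sequences are considered.

Since $A$ has PA degree, there is an $A$-recursive relation "$d$ *fits* $(x,y)$" such that
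$$\text{if }\varphi_d(x)\downarrow,\text{ then } d\text{ fits }(x,y)\iff\varphi_d(x)=y.\tag{1}$$
An index fits a sequence if it fits all its pairs.

We define a recursive set of *guesses* $w$, each effectively specifying a finite function $\alpha_w$ and an index $e_w$. We also define an $A$-r.e. set $E$ of refuted guesses. They will satisfy:

- (i) For each $f\in\mathcal D$ there is a $w\notin E$ with $\alpha_w\subseteq f=\varphi_{e_w}$.
- (ii) Suppose that $w\notin E$, that $\sigma$ comes from a member of $\mathcal D$, that $\alpha_w\subseteq\mathrm{content}(\sigma)$, and that $e_w$ fits $\sigma$. Then $\mathrm{content}(\sigma)\subseteq\varphi_{e_w}$.

*Canonical case.* A guess is $w=(\tau,e)$, with $\alpha_w=\mathrm{content}(\tau)$ and $e_w=e$. It is refuted if $e$ fits some string $\sigma$ extending $\tau$ with $N(\sigma)\downarrow\ne e$. For (i), take the final index $e$ of $N$ on $f$ and a prefix $\tau$ at which $N$ has converged. By (1), $e$ fits only prefixes of $f$, so the guess is not refuted. In (ii), $N(\sigma)$ is defined and therefore equals $e$, and $N$ is consistent on $\sigma$.

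*Arbitrary case.* A guess is $w=(\tau,c,v,D)$, where $\tau\diamond(c,v)$ is a sequence with content $\alpha_w$, and $D$ is a finite set of indices. The program $e_w$ runs the programs in $D$ in parallel and returns the first result. The guess is refuted if $e_w$ fits some $(x,y)$ such that $\tau\diamond(x,y)$ and $\tau\diamond(x,y)\diamond(c,v)$ are sequences on both of which $N$ converges to a value outside $D$.

For (i), take $\tau,c$ from Lemma 3, let $v=f(c)$, and let $D$ consist of the indices of $f$ up to $c$. Then $D\neq\emptyset$ and $\varphi_{e_w}=f$. So $e_w$ fits only pairs from $f$, and $w\notin E$ by Lemma 3. For (ii), let $(x,y)$ occur in $\sigma$. The learner $N$ is defined and consistent on both test sequences for $(x,y)$, and one of its outputs is in $D$. Hence $\varphi_{e_w}(x)\downarrow$, and (1) gives $\varphi_{e_w}(x)=y$.

*The total learner.* Since $E\le_T A'\le_T A\oplus K$, there is an $A$-r.e. set $Q$ such that
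$$w\notin E\iff\exists u\,[(w,u)\in Q\wedge u\notin K].\tag{2}$$
To obtain $Q$, enumerate the computations of a fixed reduction which declare $w\notin E$, using correct answers from $A$ and arbitrary answers for $K$. For each such computation, wait until all numbers assumed to be in $K$ have appeared there. Then enumerate $(w,u)$, where $u$ is chosen effectively so that $u\in K$ iff some number assumed to be outside $K$ belongs to $K$.

Let $(w_j,u_j)$, $j\in\mathbb N$, be an $A$-recursive listing of $Q$. Let $d_j$ be the following program, which uses no oracle. On input $x$, it runs $\varphi_{e_{w_j}}(x)$ in parallel with an enumeration of $K$. It returns the value of the computation if that halts first, and returns $0$ if $u_j$ appears first.

Define $M(\sigma)=d_j$ for the least $j\le|\sigma|$ such that $\alpha_{w_j}\subseteq\mathrm{content}(\sigma)$ and both $e_{w_j}$ and $d_j$ fit $\sigma$. If there is no such $j$, let $M(\sigma)=z(\sigma)$. Then $M$ is total and $A$-recursive.

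Suppose that $j$ is selected on data from $\mathcal D$. If $u_j\in K$, then $\varphi_{d_j}$ is total, so it is consistent with the data by (1). If $u_j\notin K$, then $\varphi_{d_j}=\varphi_{e_{w_j}}$, and consistency follows from (2) and (ii).

Along a text for $f\in\mathcal D$, the outcome of the test for each $j$ is eventually constant. By (i) and (2), it is eventually positive for some $j$. So $M$ converges. Its limit is consistent with all of $f$ and is thus an index of $f$.

(b) By Theorem 5(b), it suffices to treat an $A$ which is neither high nor generalised low. We develop the coding idea of [4, Theorem 11]. Let $f_{a,e}$ be $f_e$ with the value at $0$ changed to $\langle a,e\rangle+1$, and put
$$\mathcal D=\{f_{a,e}:a\notin A',\ \varphi_e\text{ total}\}\ \cup\ \{f\text{ truncated}:f(0)=\langle a,e\rangle+1,\ a\in A',\ e\in\mathbb N\}.$$
Call a live sequence an *$a$-sequence* if it contains $(0,\langle a,e\rangle+1)$ for some $e$. On such a sequence, a learner waits until $a$ appears in $A'$ or the data are verified to belong to $f_{a,e}$. It uses $z$ in the first case and a fixed index of $f_{a,e}$ in the second. Thus $\mathcal D\in\mathbf{Cons}^{arb}[A]$.

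Suppose that $M$ is an $\mathbf{RConsPart}^{arb}[A]$-learner or an $\mathbf{RCons}^{can}[A]$-learner for $\mathcal D$. In the latter case consider only canonical sequences. Let $B$ be the set of $a$ such that $M$ is inconsistent on some $a$-sequence. As $M$ is total, $B$ is r.e. in $A\oplus K$. Because of the truncated functions, $B$ is disjoint from $A'$. Since $A'\not\le_T A\oplus K$, there is an $a\notin A'\cup B$.

Let $G(x)$ be the maximum of $\Phi_{M(\sigma)}(x)$ over all $a$-sequences $\sigma$ which have length at most $x+1$, mention only numbers up to $x+1$, and contain a pair with argument $x$. The empty maximum is $0$. Since $a\notin B$, the function $G$ is total and $A$-recursive.

Given a recursive $b$, choose a total $\varphi_e$ such that, for $x>0$, $f_{a,e}(x)$ is the least positive number outside
$$\{\varphi_d(x):d<x,\ \Phi_d(x)\le b(x)\}.$$
Then $f_{a,e}\in\mathcal D$ and $f_{a,e}(x)\le x+1$ for $x>0$. By Lemma 3, or by convergence in the canonical case, there is a $c$ such that for almost all $x$ the learner outputs an index $d\le c$ of $f_{a,e}$ on a sequence used in defining $G(x)$. For such $x>c$ we get $b(x)<\Phi_d(x)\le G(x)$. So $G$ dominates every recursive function, contradicting that $A$ is not high. $\square$

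For partial identification from canonical texts there is no such collapse. With the oracle on both sides, [4, Theorem 19] holds for every oracle which is not omniscient.

**Theorem 7** *If $A$ is hyperimmune-free, then $\mathbf{Ex}_1\cap\mathbf{Cons}^{arb}[A]\not\subseteq\mathbf{RConsPart}^{can}[A]$. Hence $\mathbf{ConsPart}^{can}[A]=\mathbf{RConsPart}^{can}[A]$ iff $A$ has hyperimmune degree.*

**Proof.** We define partial recursive functions $h_{i,e}$ without using the oracle. Let $h_{i,e}(0)=\langle i,e\rangle+1$. Suppose that $h_{i,e}[n]$, $n\ge1$, has been computed in exactly $t$ steps. The *candidates at $n$* are the $n+1$ strings obtained by appending $\langle t,y\rangle+1$ for some $y\le n$.

Wait for $\varphi_e$ to converge on all these candidates. Then let $h_{i,e}[n+1]$ be the first candidate $\sigma$ for which
$$\text{no }d<n\text{ satisfies }\ \Phi_d(n)\le\varphi_e(\sigma)\ \text{ and }\ \varphi_d(n)=\sigma(n).\tag{3}$$
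There is one, since each $d$ excludes at most one candidate. The set of all candidates is recursive, because the first value of a candidate determines $i,e$ and the last determines $t$.

Let $M_0^A,M_1^A,\ldots$ list the $A$-recursive learners. A candidate $\sigma$ of $h_{i,e}$ at $n$ is *marked* if $M_i^A(\sigma)$ is a number below $n$. For each $i$ with $M_i^A$ total and each $e$, put into $\mathcal D$

- the function $\sigma0^\infty$ for every marked candidate $\sigma$ of $h_{i,e}$, and
- the function $h_{i,e}$, provided that it is total and has no marked prefix.

Consider a live sequence from some $f\in\mathcal D$ with $f(0)=\langle i,e\rangle+1$. Let $(n,a)$ be its pair with the largest argument. If $n=0$, output a fixed index of $h_{i,e}$. Otherwise $f[n+1]=h_{i,e}[n]\,a$ is a candidate, which we can compute. Using $A$, decide whether it is marked. If so, use $z$. If not, it is a prefix of $h_{i,e}$, and we output the fixed index. Hence $\mathcal D\in\mathbf{Cons}^{arb}[A]$.

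Suppose that $M=M_i^A$ is an $\mathbf{RConsPart}^{can}[A]$-learner for $\mathcal D$. Put $G(\sigma)=\Phi_{M(\sigma)}(|\sigma|-1)$ if $\sigma$ is a marked candidate of $h_{i,e}$ for some $e$, and $G(\sigma)=0$ otherwise. By consistency, $G$ is total and $A$-recursive. Choose a total $\varphi_e\ge G$.

Then $h_{i,e}$ is total. A marked prefix $\sigma$ would violate (3) with $d=M(\sigma)$, so there is none and $h_{i,e}\in\mathcal D$. But then $M(h_{i,e}[n+1])$ is never a number below $n$. No index recurs infinitely often, a contradiction.

The last assertion follows because oracles of hyperimmune degree are omniscient. $\square$

## 5 Recursive Partial Learners on Canonical Text

It remains to consider the inclusion $\mathbf{ConsPart}^{can}\subseteq\mathbf{RConsPart}^{can}[A]$. It holds if $A$ has hyperimmune or PA degree, and Theorem 5 suggests that there are no other cases. We show that there are. On a canonical text, the separating set used in Theorem 5(a) need only work infinitely often.

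**Definition 8** Let $U,V$ be disjoint r.e. sets. A set $Z$ *almost separates* $(U,V)$ if it is disjoint from $V$ and meets every infinite r.e. subset of $U$. An oracle is *almost separating* if it computes such a set for every disjoint r.e. pair.

Such a $Z$ meets every infinite r.e. subset of $U$ infinitely often, since deleting finitely many elements leaves an infinite r.e. set.

**Theorem 9** *The following are equivalent.*

- *$A$ is almost separating.*
- *Whenever a recursive learner $N$ $\mathbf{ConsPart}^{can}$-identifies a class, there is an $\mathbf{RConsPart}^{can}[A]$-learner for that class which has the same infinitely recurring index as $N$ on each member.*

**Proof.** ($\Rightarrow$) Define $M$ as in Theorem 5(a), using a set $Z\le_T A$ which almost separates $(U_N,V_N)$. On data from the class, $M(\sigma)$ is $N(\sigma)$ or $z'(\sigma)$. So $M$ is consistent there and has no new recurring index. Suppose that $N$ outputs $d$ infinitely often on a member $f$. As $f$ is recursive, $\{(f[n],d):N(f[n])=d\}$ is an infinite r.e. subset of $U_N$. Hence $M$ also outputs $d$ infinitely often.

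($\Leftarrow$) Given $(U,V)$, define partial recursive functions $q_e$ with $q_e(0)=e+1$. If $q_e[n]$, $n\ge1$, has been computed in $t$ steps, call $x$ *admissible* for it when $x>\max(e,n,t)$. Let $q_e(n)=x+1$ for the first admissible $x$ found in $W_e\cap U$. Let $p(e)$ be an index of $q_e$, recursive in $e$.

Take the class of all total $q_e$ and all functions $q_e[n]\,(x+1)\,0^\infty$ with $x\in V$ admissible for $q_e[n]$. On the string consisting of $e+1$ alone, $N$ outputs $p(e)$. On a longer live string beginning with $e+1$ and ending with $x+1$, it waits for $x$ to appear in $U$ or in $V$. It outputs $p(e)$ in the first case and uses $z$ in the second. This learner $\mathbf{Cons}^{can}$-identifies the class.

Let $M$ be the total learner given by the hypothesis. Let $Z$ consist of all $x$ which are admissible for some $q_e[n]$ with $M(q_e[n]\,(x+1))=p(e)$. Admissibility bounds the search, so $Z\le_T A$.

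If $x\in Z\cap V$, consistency gives $q_e(n)=x+1$ and hence $x\in U$, which is impossible. If $W_e$ is an infinite subset of $U$, then $q_e$ is total and $M$ outputs $p(e)$ infinitely often on it. So $Z$ meets $W_e$. $\square$

The next construction builds on the tree methods of Spector [14] and of Miller and Martin [11]. Greenberg, Miller and Nies [3] force with effectively closed classes having a closure property in order to avoid PA degrees. Our classes are closed under adding elements of an r.e. set $U$. The difficulty is to prune them while keeping almost every element of $U$ available above every node.

**Theorem 10** *There is an almost separating oracle which is hyperimmune-free, has minimal Turing degree and computes no DNR function.*

**Proof.** Let $U=\{\langle e,x\rangle:\varphi_e(x)=1\}$ and $V=\{\langle e,x\rangle:\varphi_e(x)=0\}$. These sets are recursively inseparable. Every disjoint r.e. pair occurs as a column of $(U,V)$, so it suffices to almost separate this pair.

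All strings in this proof are binary, and $\preceq$ is the prefix order. Call $\tau$ a *safe extension* of $\sigma$ if $\sigma\preceq\tau$ and every $x\ge|\sigma|$ with $\tau(x)=1$ belongs to $U$. This relation is r.e., reflexive and transitive. A *tree with root $\rho$* is a set of extensions of $\rho$ which contains $\rho$ and is closed under prefixes extending $\rho$.

A *condition* is a tree $T$ with r.e. complement, together with a recursive set $R\supseteq T$ and a partial recursive function $\ell$ defined on $T$. Writing $S(\sigma)$ for the set of safe extensions of $\sigma$ in $R$, we require for every $\sigma\in T$:

- (C1) $S(\sigma)\subseteq T$.
- (C2) For every $x\in U$ with $x\ge\ell(\sigma)$, some $\tau\in S(\sigma)$ has length $x+1$ and $\tau(x)=1$.

The initial condition consists of all strings with no $1$ at a position in $V$. For it, $R$ is the set of all strings and $\ell(\sigma)=|\sigma|$.

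The sets $S(\sigma)$ are uniformly r.e. For $\sigma\in T$, (C1) and (C2) show that $S(\sigma)$ contains strings of every length at least $|\sigma|$. In particular, $T$ has a recursive path. Moreover $S(\sigma)$ is not a chain, since otherwise its union would be a recursive finite variant of $U$. Applying this twice, $S(\sigma)$ contains three different strings of each sufficiently large length.

**Claim A.** *Let $T$ be a condition, $\sigma\in T$, and $W$ an r.e. set of strings disjoint from $S(\sigma)$. Then there is a condition $T'\subseteq T$ with root $\sigma$ which is disjoint from $W$.*

Keep $R$ and $\ell$, and put
$$T'=\{\tau\in T:\sigma\preceq\tau,\text{ and }S(\nu)\cap W=\emptyset\text{ whenever }\sigma\preceq\nu\preceq\tau\}.$$
This is a tree with root $\sigma$ and r.e. complement. It avoids $W$ because $\tau\in S(\tau)$ for $\tau\in T$. If $\tau\in T'$ and $\tau'\in S(\tau)$, then $S(\nu)\subseteq S(\tau)$ for every $\nu$ between $\tau$ and $\tau'$, so $\tau'\in T'$. This gives (C1), and (C2) is inherited. Claim A follows. Taking $W=\emptyset$ allows us to move the root to any node.

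Fix a Turing functional $\Gamma$. Strings $\alpha,\beta$ *split* if $\Gamma^\alpha(x)\downarrow\ne\Gamma^\beta(x)\downarrow$ for some $x$.

**Claim B.** *Let $T$ be a condition. Suppose that for every $\sigma\in T$, the set $S(\sigma)$ contains a splitting pair and, for each $x$, a string $\tau$ with $\Gamma^\tau(x)\downarrow$. Then there is a condition $T'\subseteq T$ such that $\Gamma^X$ is total for all paths $X$ of $T'$, and $X\mapsto\Gamma^X$ is one-one on these paths.*

We prune only two cones at a time. List effectively all ordered pairs $(\gamma_s,\delta_s)$, $s\ge1$, of distinct strings of a common length $k_s$, with $k_s$ nondecreasing. Let $m_0$ be the length of the root. Step $s$ has two parts.

1. Find $n_s>\max(m_{s-1},k_s)$ such that every $\nu\in T$ of length $m_{s-1}$ has $\ell(\nu)\le n_s$, and $S(\nu)$ has three different members of length $n_s$.
2. Find $m_s>n_s$ and a set $L_s$ of strings of length $n_s$ which includes all members of $T$ of that length extending $\gamma_s$ or $\delta_s$. For each $\lambda\in L_s$, find $\lambda^*\in S(\lambda)$ of length $m_s$ such that $\Gamma^{\lambda^*}(x)\downarrow$ for all $x\le k_s$, and such that the strings $\lambda^*$ split pairwise.

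Suitable extensions in part 2 exist for any finite set of nodes of $T$. First extend each node to obtain the required convergences. Then treat the pairs of nodes in turn. Take two safe extensions of the first which split at some $x$, extend the second safely so that $\Gamma(x)$ converges, and keep an extension of the first which disagrees with it. Finally extend all nodes safely to a common length.

Both searches are effective. Enumerate the complement of $T$, and at the same time look for the required objects for all relevant strings not yet enumerated. Eventually only members of $T$ remain among these finitely many strings, so the search ends.

A string $\tau$ *obeys step $s$* if the following holds: whenever $|\tau|>n_s$ and $\tau$ extends $\gamma_s$ or $\delta_s$, the prefix $\lambda=\tau[n_s]$ is in $L_s$ and $\tau$ is comparable with $\lambda^*$. The set $P$ of strings obeying all steps is recursive and closed under prefixes. Put
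$$T'=T\cap P,\qquad R'=R\cap P,\qquad S'(\sigma)=S(\sigma)\cap P.$$
Then $T'$ is a tree with the same root and r.e. complement, and it satisfies (C1).

Each path of $T'$ extends some $\gamma_s$ of every positive length, and hence extends a string $\lambda^*$ of that step. So $\Gamma$ is total on it. Two different paths extend $\gamma_s$ and $\delta_s$ respectively for some $s$, so they have splitting prefixes. It remains to prove (C2), for which we make two observations.

*First, every $\sigma\in T'$ has a safe one-bit extension in $T'$.* Suppose that for some (necessarily unique) $s$, the string $\sigma$ extends $\gamma_s$ or $\delta_s$ and $n_s\le|\sigma|<m_s$. Then take the next bit of $(\sigma[n_s])^*$. If there is no such $s$, take any one-bit extension in $S(\sigma)$. If any other step $t$ constrains the extension, then $|\sigma|\ge m_t$. In that case $\sigma$ already extends the string prescribed at step $t$, so this step is obeyed.

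*Second, let $\nu\in T'$ have length $m_{s-1}$, and let $\tau\in S(\nu)$ have length at most $n_{s+1}$. Then $\tau\in T'$ if $|\tau|\le n_s$, or if $\tau$ extends neither $\gamma_s$ nor $\delta_s$.* Indeed, $\tau$ obeys the earlier steps because $\nu$ does, and it obeys step $s$ and the later steps vacuously.

By these observations and part 1, every $\sigma\in T'$ has three different extensions $\sigma_1,\sigma_2,\sigma_3\in S'(\sigma)$ of a common length $L$. Search for them. Choose $r$ with $k_r\ge L$ and $m_{r-1}\ge L$, and put $\ell'(\sigma)=n_r$.

Let $x\in U$ with $x\ge n_r$, and take $s\ge r$ with $n_s\le x<n_{s+1}$. One of the three strings $\sigma_j$ is a prefix of neither $\gamma_s$ nor $\delta_s$. By the first observation, it has a safe extension $\nu\in T'$ of length $m_{s-1}$. Since $\ell(\nu)\le n_s\le x$, some $\tau\in S(\nu)$ has length $x+1$ and $\tau(x)=1$. As $k_s\ge L$, this $\tau$ extends neither $\gamma_s$ nor $\delta_s$. By the second observation, $\tau\in S'(\sigma)$. This proves (C2) and Claim B.

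*Consequences of Claim B.* Let $X$ be a path of $T'$. Then $\Gamma^X$ has a recursive bound. Given $x$, search for a length beyond the root at which each string is enumerated out of $T'$ or makes $\Gamma(x)$ converge, and take the largest value obtained. The search ends by König's lemma.

Also $X\le_T\Gamma^X$. Discard strings as they leave $T'$ or yield a value conflicting with $\Gamma^X$. The only path that survives is $X$. So for each $n$, König's lemma gives a stage and a length, beyond $n$ and the root, at which all remaining strings agree on their first $n$ bits.

*The construction.* We build, noneffectively, a decreasing sequence of conditions starting with the initial one. Stage $e$ has two tasks.

First, if $W_e$ is an infinite subset of $U$, use (C2) to move the root to a string which has a $1$ at some position $x\in W_e$ with $x\ge e$.

Second, let $T$ be the current condition and $\Gamma$ the $e$-th functional. Apply the first case that holds.

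- *There are $\sigma\in T$ and $x$ such that no $\tau\in S(\sigma)$ has $\Gamma^\tau(x)\downarrow$.* Apply Claim A with $W=\{\tau:\Gamma^\tau(x)\downarrow\}$. Then $\Gamma$ is partial on all remaining paths.
- *Some $S(\sigma)$ with $\sigma\in T$ contains no splitting pair.* The values of $\Gamma$ on $S(\sigma)$ then define a total recursive function $h$. Apply Claim A to the set of strings yielding a value that conflicts with $h$. On each remaining path, $\Gamma$ is partial or equals $h$.
- *Otherwise,* apply Claim B. Take a recursive path $X$ of the resulting condition and an index $i$ of the total recursive function $\Gamma^X$. Move the root to a prefix $\sigma$ of $X$ with $\Gamma^\sigma(i)=\varphi_i(i)$.

The lengths of the roots tend to infinity, and their union $Z$ is a path of every condition. By the initial condition and the first task, $Z$ almost separates $(U,V)$. By the second task, every $Z$-recursive total function has a recursive bound, is not DNR, and either is recursive or computes $Z$.

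Finally, $Z$ is not recursive. Otherwise $U\setminus Z$ would be r.e. and hence finite, and $Z\cup U$ would be a recursive set separating $U$ from $V$. $\square$

**Corollary 11** *There is a hyperimmune-free oracle $A$ of minimal degree which computes no DNR function and satisfies $\mathbf{ConsPart}^{can}\subseteq\mathbf{RConsPart}^{can}[A]$.*

This oracle does not have PA degree, and by [4, Corollary 7] it adds nothing to $\mathbf{TConsPart}^{can}$. In contrast, the first question of Jain and Stephan has a positive answer for two familiar kinds of hyperimmune-free oracle. The counting argument is of the kind used for covers of the recursive sets; compare [9].

**Theorem 12** *If $A$ is recursively traceable, or is hyperimmune-free and Martin-Löf random, then $\mathbf{Ex}_1\cap\mathbf{Cons}^{arb}\not\subseteq\mathbf{RConsPart}^{can}[A]$.*

**Proof.** Suppose that $M$ is an $\mathbf{RConsPart}^{can}[A]$-learner for the class $\mathcal C$ of Theorem 5(b). Consider the strings $\sigma$ of length $n+1$ with $\sigma(0)=e+1$ and $1\le\sigma(x)\le2^x$ for $1\le x\le n$. Let $H_e(n)$ be the set of last values of those on which $M$ outputs a number below $n$. If $\varphi_e$ is total, consistency gives $|H_e(n)|\le n$.

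Let $H(n)$ be the union of those $H_e(n)$, $e\le n$, which have at most $n$ elements. Then $|H(n)|\le n(n+1)$, and $A$ computes a canonical index of $H(n)$.

Let $h$ be recursive with $1\le h(n)\le2^n$ for all $n$, and take $\varphi_e=h-1$. As $M$ outputs some index infinitely often on $f_e$, we have $h(n)\in H(n)$ for infinitely many $n$. We find an $h$ for which this fails.

If $A$ is recursively traceable, take a trace of $H$. Its entries of size at most $n(n+1)$ cover at most $n(n+1)^2$ numbers. For all large $n$ we can effectively choose $h(n)\in\{1,\ldots,2^n\}$ outside them.

If $A$ is hyperimmune-free, the running time of the computation of $H$ has a recursive bound. So $H=H^A$ for a functional which yields a set $H^X(n)$ of size at most $n(n+1)$ on every oracle $X$. By averaging, we can compute $h(n)\in\{1,\ldots,2^n\}$ such that the clopen class $\{X:h(n)\in H^X(n)\}$ has measure at most $n(n+1)2^{-n}$. These classes form a Solovay test, so a Martin-Löf random $A$ lies in only finitely many of them. $\square$

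Hyperimmune-free Martin-Löf random sets exist, and they compute DNR functions [12]. So, among hyperimmune-free oracles, computing a DNR function is neither necessary nor sufficient for $\mathbf{Cons}^{arb}\subseteq\mathbf{RConsPart}^{can}[A]$.

## 6 Conclusion

Neither of the two extensions of [4, Theorem 19] that Jain and Stephan asked about holds. For arbitrary texts, Theorem 5 shows that the separation persists against exactly the oracles which are neither high nor of PA degree. When both learners use the oracle, Theorems 6 and 7 give the exact boundary for each kind of text.

For recursive partial learners on canonical texts, Theorem 9 gives the exact boundary when the recurring index is preserved, and Theorem 10 shows that an oracle of very little computational strength can suffice. It remains open whether $\mathbf{Cons}^{arb}\subseteq\mathbf{RConsPart}^{can}[A]$ can hold for an oracle $A$ which is not almost separating.
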